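# PAC-Bayes Bounds with Complexity Measures Hold for Unmixed SGLD at a Cost Cubic in the Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Viallard et al. (2024) accepts an arbitrary complexity measure $\mu$. It compares the value of $\mu$ at a prior draw with its value at an exact draw from the Gibbs distribution $e^{-\mu}$. In practice, the exact draw is replaced by a finite run of stochastic gradient Langevin dynamics (SGLD). We ask when the bound survives this replacement. We first characterize the samplers for which it holds when the prior draw serves as the initialization, and the condition does not involve mixing. We then prove that SGLD satisfies the bound up to an additive term of order $\sum_t\varepsilon_t^3$, ignoring logarithms, where $\varepsilon_t$ is the normalized step size. The only assumption on the objective is that its stochastic gradients are unbiased and bounded, and the constant does not depend on the dimension. Under this assumption, earlier bounds grow as $\sum_t\varepsilon_t$. An example shows that the exponent $3$ is optimal.

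## 1 INTRODUCTION

Gibbs distributions are convenient in generalization theory because their density is explicit up to a constant. Viallard et al. (2024) use this to certify a hypothesis $h$ drawn from a density proportional to $e^{-\mu(h,\mathcal S)}$, for any function $\mu$. The main term of their bound is $\mu(h',\mathcal S)-\mu(h,\mathcal S)$, where $h'$ is drawn from the prior. Their theorem needs an exact draw, while their experiments use ten epochs of SGLD.

The usual way to close such a gap is to prove that the sampler has converged (Raginsky et al., 2017). For non-convex objectives, this can take time exponential in the dimension. The form of this particular bound suggests another route. If the sampler is started at $h'$, the main term is the decrease of the objective during training. *Does this observed decrease certify generalization, even for a sampler that has not mixed?*

Harel et al. (2025) showed that continuous-time Langevin dynamics generalizes without mixing. Their argument uses the invariance of the Gibbs distribution, which both discretization and mini-batching destroy. For SGLD with bounded gradients and no further assumption, the available bounds grow with the sum of the step sizes (Pensia et al., 2018; Mou et al., 2018).

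We answer the question in three steps.

1. The bound holds for a sampler if and only if the sampler satisfies an $L^2$-type inequality (Theorem 3).
2. SGLD satisfies this inequality at a cost given, up to logarithms, by the sum of the *cubes* of the step sizes (Theorem 5). This is our main result. It is dimension-free and needs no smoothness, convexity or dissipativity.
3. The cube is optimal. After sufficiently many steps, SGLD can fit random labels while the uncorrected bound is negative (Theorem 7).

**Paper's Organization.** Section 2 recalls the bound and the algorithm. Section 3 states the upper bounds and Section 4 the lower bound. Proofs and a comparison with earlier work are in the appendix.

## 2 PRELIMINARIES

### 2.1 Notations and Setting

A learning sample $\mathcal S$ consists of $m\ge8$ independent examples from a distribution $\mathcal D$. For a loss $\ell$, the true and empirical risks of $h\in\mathcal H$ are $\mathrm R^\ell_{\mathcal D}(h)$ and $\mathrm R^\ell_{\mathcal S}(h)$. A prior $\pi$ is a positive probability density with respect to a $\sigma$-finite measure $dh$, chosen independently of $\mathcal S$. All functions are measurable. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

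Given a real-valued *parametric function* $\mu(h,\mathcal S)$, we write $\gamma_{\mathcal S}(dh)=e^{-\mu(h,\mathcal S)}dh$. When this measure is finite, its normalization is the Gibbs distribution $\rho_{\mathcal S}$. We also define
$$\operatorname{drop}(h',h)=\mu(h',\mathcal S)-\mu(h,\mathcal S)+\ln\frac{\pi(h')}{\pi(h)}.$$

The quantity to be bounded is a function $\varphi(h,\mathcal S)$, and we set
$$\Xi=\mathbb E_{\mathcal S\sim\mathcal D^m}\,\mathbb E_{h\sim\pi}\,e^{\varphi(h,\mathcal S)}.$$
The main example is $\varphi=m\operatorname{kl}[\mathrm R^\ell_{\mathcal S}(h)\|\mathrm R^\ell_{\mathcal D}(h)]$, where $\operatorname{kl}$ is the binary relative entropy and $\ell$ takes values in $[0,1]$. In that case $\Xi\le2\sqrt m$ (Maurer, 2004).

### 2.2 The Bound for Exact Gibbs Draws

The following result builds on the disintegrated PAC-Bayesian inequality of Rivasplata et al. (2020).

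**Theorem 1** (Viallard et al., 2024, Theorem 3). *Let $\varphi$ be a function of the two risks. For any $\mathcal D$, $\pi$, $\mu$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^m$ and independent draws $h'\sim\pi$, $h\sim\rho_{\mathcal S}$,*
$$\varphi(h,\mathcal S)\le\operatorname{drop}(h',h)+\ln\frac{4\,\Xi}{\delta^2}.$$

### 2.3 Stochastic Gradient Langevin Dynamics

Let $\mathcal H=\mathbb R^d$ and $\mu=\alpha\nu$ with $\alpha>0$. SGLD (Welling and Teh, 2011) iterates
$$h_t=h_{t-1}-\eta_t\,g(h_{t-1},\mathcal S,B_t)+\sqrt{2\eta_t/\alpha}\;\xi_t.\tag{1}$$
The step sizes $\eta_1\ge\eta_2\ge\dots>0$ are fixed in advance. The mini-batches $B_t$ are i.i.d., and the $\xi_t$ are independent standard Gaussian vectors.

**Assumption (G).** For every $\mathcal S$, the function $\nu(\cdot,\mathcal S)$ is locally Lipschitz, $|g|\le G$, and $\mathbb E_B\,g(h,\mathcal S,B)=\nabla\nu(h,\mathcal S)$ for almost every $h$.

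The function $\nu$ need not be an average over the examples. We define the *normalized step size* and an associated logarithm by
$$\varepsilon_t=\alpha\eta_tG^2,\qquad\lambda_t=\ln(e+1/\varepsilon_t).$$

## 3 GENERALIZATION BOUNDS WITHOUT MIXING

### 3.1 The Framework

A *sampler* is a Markov kernel $K_{\mathcal S}$ on $\mathcal H$ that describes a whole run. We draw $h'\sim\pi$ and then $h\sim K_{\mathcal S}(h',\cdot)$.

It matters that $h'$ is the initialization. Suppose instead that the run starts from an independent prior draw and performs no step. With a uniform prior and $\varphi=0$, the bound would claim that $\mu(h,\mathcal S)-\mu(h',\mathcal S)\le\ln(4/\delta^2)$ for two i.i.d. draws. This fails with probability close to $1/2$ when the values of $\mu$ are widely spread.

**Definition 2.** The *distortion* of a sampler is
$$\kappa(K_{\mathcal S})=\sup_{A,A'}\frac{\big(\int_AK_{\mathcal S}(h',A')\,\gamma_{\mathcal S}(dh')\big)^2}{\gamma_{\mathcal S}(A)\,\gamma_{\mathcal S}(A')},$$
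where $A$ and $A'$ range over sets of finite positive measure.

In the language of interpolation theory, this is the squared restricted weak-type $(2,2)$ constant. By the Cauchy–Schwarz inequality,
$$\kappa(K_{\mathcal S})\le\|K_{\mathcal S}\|^2_{L^2(\gamma_{\mathcal S})\to L^2(\gamma_{\mathcal S})}.\tag{2}$$

### 3.2 General Bound for Samplers

**Theorem 3.** *Let $\kappa>0$.*

*(i) Suppose that $\kappa(K_{\mathcal S})\le\kappa$ for all $\mathcal S$. For any $\mathcal D$, $\pi$, $\varphi$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^m$, $h'\sim\pi$ and $h\sim K_{\mathcal S}(h',\cdot)$,*
$$\varphi(h,\mathcal S)\le\operatorname{drop}(h',h)+\ln\frac{\kappa\,\Xi}{\delta^2}.\tag{3}$$

*(ii) Conversely, fix $\mathcal S$. Suppose that (3) holds with probability at least $1-\delta$ over $(h',h)$, for every $\pi$, every $\delta$ and every $\varphi$ depending on $h$ alone. Then $\kappa(K_{\mathcal S})\le\kappa$.*

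In this sense, the inequality of Theorem 1 holds exactly for the samplers of distortion at most $4$.

**Corollary 4.** *If $K_{\mathcal S}$ leaves $\gamma_{\mathcal S}$ invariant, then (3) holds with $\kappa=1$, and even with $\delta$ in place of $\delta^2$.*

This covers exact sampling, Metropolis-adjusted chains after any fixed number of steps, and the Langevin diffusion at any fixed time. It rests on the identity behind the equality of Jarzynski (1997) and annealed importance sampling (Neal, 2001).

### 3.3 Practical Bounds for SGLD

SGLD does not preserve $\gamma_{\mathcal S}$, but its distortion grows very slowly.

**Theorem 5.** *Under Assumption (G), for any $d$, $\mathcal D$, $\pi$, $\varphi$, $T\ge1$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $\mathcal S\sim\mathcal D^m$, $h_0\sim\pi$ and the run (1),*
$$\varphi(h_T,\mathcal S)\le\operatorname{drop}(h_0,h_T)+\ln\frac{\Xi}{\delta^2}+\Gamma_T,$$
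*where*
$$\Gamma_T=C\Big(\lambda_T+\sum_{t=1}^T\min\{\varepsilon_t,\ \lambda_t^2\varepsilon_t^3\}\Big).$$
*If $\nabla\nu(\cdot,\mathcal S)$ is $\alpha G^2$-Lipschitz for every $\mathcal S$, the factor $\lambda_t^2$ can be removed.*

For a regularized empirical risk, a matching prior cancels the regularizer. The weight norms DistL$_2$ and DistFro used by Viallard et al. (2024) are examples of Lipschitz regularizers.

**Corollary 6.** *Let $\ell$ take values in $[0,1]$. Let $\nu(h,\mathcal S)=\mathrm R^{\ell'}_{\mathcal S}(h)+\Omega(h)$ satisfy (G), and let $\pi\propto e^{-\alpha\Omega}$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$\operatorname{kl}\big[\mathrm R^\ell_{\mathcal S}(h_T)\|\mathrm R^\ell_{\mathcal D}(h_T)\big]\le\frac1m\Big[\alpha\big(\mathrm R^{\ell'}_{\mathcal S}(h_0)-\mathrm R^{\ell'}_{\mathcal S}(h_T)\big)+\Gamma_T+\ln\frac{2\sqrt m\,(T+1)^4}{\delta^2}\Big].$$

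This is Theorem 5 at confidence $\delta/(T(T+1))$, followed by a union bound over $T$.

As an example, let $\ell'$ take values in $[0,1]$ and let $\varepsilon_t=t^{-\beta}$ with $1/3<\beta<1$. The bracket is then at most $\alpha+O_\beta(\ln(mT/\delta))$, whereas $\sum_t\varepsilon_t$ grows as $T^{1-\beta}$. If $\alpha=o(m)$, a constant generalization gap therefore requires exponentially many steps in $m$, in any dimension.

## 4 OPTIMALITY OF THE CUBIC COST

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge100$ and $\alpha,G>0$. Take a constant step size with $\varepsilon=\alpha\eta G^2\le c$, and let $T\ge C\max\{m/\varepsilon^3,\ m^2/\varepsilon\}$. Then there exist a binary classification problem, a prior and a surrogate loss $\ell'$ such that:*

- *$\nu=\mathrm R^{\ell'}_{\mathcal S}$, with mini-batches of size one, satisfies (G) and has an $\alpha G^2$-Lipschitz gradient;*
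- *for the 01-loss $\ell$, with probability at least $3/4$,*
$$\operatorname{drop}(h_0,h_T)\le-cT\varepsilon^3,\qquad\mathrm R^\ell_{\mathcal S}(h_T)\le\tfrac14,\qquad\mathrm R^\ell_{\mathcal D}(h_T)=\tfrac12.$$

Since $\operatorname{kl}\ge0$, any valid replacement for $\Gamma_T$ is at least $cT\varepsilon^3-C\ln m$ in this range. The cost per step in Theorem 5 is thus optimal up to a constant for smooth objectives, and up to $\lambda_t^2$ in general.

The example is a ratchet of the kind described by Büttiker (1987) and Landauer (1988). Along one coordinate, the variance of the mini-batch gradient oscillates out of phase with the objective, and this pushes SGLD steadily uphill. The rise in the objective hides the decrease produced by the other coordinates, which memorize the labels.

## 5 CONCLUSION

The bound of Viallard et al. (2024) does not require a sampler that has mixed. It requires that the prior draw be the initialization and that the distortion be controlled. For SGLD, the logarithm of the distortion grows at a rate cubic in the step size.

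The results have limits. We have not computed the constant in Theorem 5, and we do not know whether $\lambda_t^2$ is needed for non-smooth objectives. Random reshuffling and data-dependent initialization are not covered. The gain also requires $\alpha\eta G^2$ to be small, so the theorem does not validate the numerical values reported by Viallard et al. (2024).

## A PROOF OF THE MAIN RESULTS

### A.1 Proof of Theorem 3 and Corollary 4

Assume $\Xi<\infty$ and fix $\mathcal S$. Write $\gamma=\gamma_{\mathcal S}$ and $J(dh',dh)=\gamma(dh')K_{\mathcal S}(h',dh)$, and set
$$u=\sqrt{\pi e^{\mu}},\qquad f=\sqrt{\pi e^{\mu+\varphi}}.$$
Then $\int u^2d\gamma=1$ and $\int f^2d\gamma=\Xi_{\mathcal S}:=\mathbb E_{h\sim\pi}e^{\varphi(h,\mathcal S)}$. The pair $(h',h)$ has law $u(h')^2J(dh',dh)$, and
$$e^{\varphi(h,\mathcal S)-\operatorname{drop}(h',h)}=f(h)^2/u(h')^2.$$

*(i)* Inequality (3) fails exactly when $f(h)>t\,u(h')$, where $t=\sqrt{\kappa\Xi}/\delta$. For positive numbers $u$ and $f$,
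$$u^2\,\mathbf 1\{f>tu\}\le\int_0^\infty2s\,\mathbf 1\{u>s\}\,\mathbf 1\{f>ts\}\,ds.$$
By Definition 2 and Cauchy–Schwarz, the failure probability given $\mathcal S$ is therefore at most
$$\sqrt\kappa\int_0^\infty2s\sqrt{\gamma(u>s)\,\gamma(f>ts)}\,ds\le\frac{\sqrt{\kappa\,\Xi_{\mathcal S}}}{t}=\delta\sqrt{\Xi_{\mathcal S}/\Xi}.$$
Averaging over $\mathcal S$ and applying Jensen's inequality proves (i).

*(ii)* Suppose that $J(A\times A')^2>\kappa\gamma(A)\gamma(A')$. Choose $\delta$ with
$$\sqrt{\kappa\gamma(A')/\gamma(A)}<\delta<J(A\times A')/\gamma(A).$$
Take positive functions $u,f$ of unit norm in $L^2(\gamma)$, with $u$ uniformly close to $\gamma(A)^{-1/2}$ on $A$ and $f$ uniformly close to $\gamma(A')^{-1/2}$ on $A'$. They correspond to $\pi=u^2e^{-\mu}$ and $\varphi=2\ln(f/u)$, for which $\Xi=1$. If the approximation is close enough, (3) fails on all of $A\times A'$, and this event has probability greater than $\delta$.

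*Corollary 4.* By invariance, $\mathbb E[f(h)^2/u(h')^2\mid\mathcal S]=\int K_{\mathcal S}(f^2)\,d\gamma=\Xi_{\mathcal S}$. Markov's inequality concludes. ∎

### A.2 Proof of Theorem 5

Fix $\mathcal S$ and let $K_t$ be the kernel of step $t$. By (2) and Theorem 3, it suffices to prove
$$2\ln\|K_1\cdots K_T\|_{L^2(\gamma_{\mathcal S})\to L^2(\gamma_{\mathcal S})}\le\Gamma_T.\tag{4}$$
We construct an equivalent norm that one step increases by a factor of at most $1+C\lambda_t^2\varepsilon_t^3$.

#### A.2.1 Rescaling and Basic Estimates

Consider one step and omit the index $t$. Put $\tau=\eta/\alpha$, $a=\sqrt\varepsilon$, $F(x)=\mu(\sqrt\tau x,\mathcal S)$ and $b=\nabla F$. Let $P_s=e^{s\Delta}$ be the heat semigroup and $P=P_1$. In the variable $x=h/\sqrt\tau$, the step acts as
$$Kf(x)=\mathbb E_B\,(Pf)\big(x-\tilde g(x,B)\big),\qquad|\tilde g|\le a,\qquad\mathbb E_B\,\tilde g=b.$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(e^{-F}dx)$, and $\|\cdot\|_2$ for the unweighted norm. Tensors carry the Hilbert–Schmidt norm. Set
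$$V=b\cdot\nabla,\qquad L=\Delta-V,\qquad\text{so that}\qquad\langle u,Lv\rangle=-\langle\nabla u,\nabla v\rangle.$$
Since $F$ is Lipschitz, $C_c^\infty$ is dense in the weighted Sobolev spaces. We compute with such functions and their images under the heat flow, and extend the estimates by density.

**Lemma 8.** *For all $a>0$, $s>0$ and integers $k\ge0$ (with $0^0=1$):*

*(i) $\|\nabla^kP_sf\|\le(k/s)^{k/2}e^{a^2s/2}\|f\|$;*

*(ii) $\|\nabla^2u\|\le\|\Delta u\|+a\|\nabla u\|\le\|Lu\|+2a\|\nabla u\|$;*

*(iii) $\|Kf\|\le Ce^{Ca^2}\|f\|$.*

*Proof.* (i) This is the weighted energy method of Davies (1987). Since $\Delta=L+V$,
$$\tfrac d{ds}\|P_sf\|^2\le a^2\|P_sf\|^2-\|\nabla P_sf\|^2.$$
Hence $e^{-a^2s}\|P_sf\|^2$ is non-increasing. So is $e^{-a^2s}\|\nabla P_sf\|^2$, because $\nabla$ commutes with $P_s$. Integrating the inequality gives $se^{-a^2s}\|\nabla P_sf\|^2\le\|f\|^2$. Apply this $k$ times with $s/k$ in place of $s$.

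(ii) We use the Miranda–Talenti identity
$$|\nabla^2u|^2-(\Delta u)^2=\operatorname{div}(\nabla^2u\,\nabla u-\Delta u\,\nabla u).$$
Integrating it against $e^{-F}$ gives $\|\nabla^2u\|^2-\|\Delta u\|^2\le a\|\nabla u\|(\|\nabla^2u\|+\|\Delta u\|)$, and the claim follows.

(iii) The function $Pf$ is entire, so Taylor's formula gives
$$Kf=Pf-VPf+r,\qquad|r|\le\sum_{k\ge2}\frac{a^k}{k!}\,|\nabla^kPf|.\tag{5}$$
Use (i) together with $\sum_ka^kk^{k/2}/k!\le\sum_k(a\sqrt e)^k/\sqrt{k!}\le\sqrt2\,e^{ea^2}$. ∎

From now on, $a$ is smaller than a suitable absolute constant. Call a translation-invariant operator *tame* if there are absolute constants $a_1,C$ such that its norm on $L^2(e^{-F'}dx)$ is at most $C$ for every $a_1$-Lipschitz function $F'$. Unweighted adjoints of tame operators are tame, as one sees by replacing $F'$ with $-F'$.

**Lemma 9.** *If $A$ is tame, then $e^{-F/2}Ae^{F/2}-A$ has norm at most $Ca$ on $L^2(dx)$.*

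*Proof.* We follow Combes and Thomas (1973). For compactly supported unit vectors $\phi,\psi\in L^2(dx)$, the function $\zeta\mapsto\int\psi\cdot e^{-\zeta F}A(e^{\zeta F}\phi)\,dx$ is entire. It is bounded by $C$ on the disc $|\zeta|\le a_1/(2a)$. By the Schwarz lemma, its values at $0$ and $1/2$ differ by at most $Ca$. ∎

Define
$$\Phi=\int_0^1P_s\,ds,\qquad Q=\int_0^1sP_s\,ds,\qquad\text{so that}\qquad\Delta\Phi=P-I,\quad\Delta Q=P-\Phi.$$
By Lemma 8(i), the operators $P,\Phi,Q$ and their gradients are tame. As a function of $z=-\Delta\ge0$, the symbol of $\Phi-P$ is $\int_0^1sz\,e^{-sz}ds\in[0,1/e]$. By Lemma 9, its weighted norm is at most $1/2$.

A Neumann series now shows that $(I-\Delta)\Phi=I+\Phi-P$ has a tame inverse $W$. Set
$$M=(Q+\Phi-P)W,\qquad M'=P_{1/2}(I-\Delta)W.$$
The operators $M$, $\nabla M$, $M\operatorname{div}$ and $M'$ are tame. For the last one, write $P_{1/2}\Delta=(P_{1/4}\operatorname{div})(\nabla P_{1/4})$. They all commute with derivatives, and $M\Phi=Q$. For $u=\Phi f$ we obtain
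$$Pf=u+M\Delta u,\qquad P_{1/2}f=M'u,\qquad f=W(u-\Delta u).\tag{6}$$
We abbreviate
$$n_0=\|u\|,\qquad n_1=\|\nabla u\|,\qquad n_2=\|Lu\|.$$

#### A.2.2 A Cancellation at Second Order

Cauchy–Schwarz bounds $|\langle u,VMVu\rangle|$ by $Ca^2n_0n_1$, which would lead to a cost of $\varepsilon^2$ per step. The next lemma gains a factor $a$ in this term, because $b$ is a gradient.

**Lemma 10.** *We have $|\langle u,VMVu\rangle|\le C\lambda a^2\,(n_1^2+n_0n_2+a\,n_0n_1)$. If $b$ is $a^2$-Lipschitz, this holds with $\lambda$ replaced by $1$.*

*Proof.* Write $\Lambda=a^2(n_1^2+n_0n_2+a\,n_0n_1)$. If $b$ is $a^2$-Lipschitz, then
$$\|VMVu\|\le Ca\|\nabla Vu\|\le Ca\,(a^2n_1+a\|\nabla^2u\|),$$
and Lemma 8(ii) gives the claim.

In general, $\partial_ib_j=\partial_jb_i$ as distributions, so
$$\partial_i(Vu)=\operatorname{div}(b_i\nabla u)+(\nabla^2u\,b)_i-b_i\Delta u.$$
Insert this in $\langle u,VMVu\rangle=\sum_i\langle ub_i,M\partial_iVu\rangle$. By Lemma 8(ii), the last two terms contribute at most $C\Lambda$. For the first term, put $\phi=e^{-F/2}u$ and $v=e^{-F/2}\nabla u$, and define
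$$\mathcal J(A)=\sum_i\int\phi\,b_i\;A\operatorname{div}(b_iv)\,dx.$$
Note that $\sum_i\|\phi b_i\|_2\|b_iv\|_2\le a^2n_0n_1$. Applying Lemma 9 to $M\operatorname{div}$ therefore gives
$$|\langle u,VMVu\rangle-\mathcal J(M)|\le C\Lambda.$$

*Heat kernels.* Let $Z\sim\mathcal N(0,2sI)$. Gaussian integration by parts gives
$$\mathcal J(P_s)=\frac1{2s}\,\mathbb E\int\big(b(x)\cdot b(x+Z)\big)\,\phi(x)\;Z\cdot v(x+Z)\,dx.$$
Average this expression with its image under $(x,Z)\mapsto(x+Z,-Z)$. This yields
$$\begin{aligned}|\mathcal J(P_s)|&\le\frac{a^2}{4s}\,\mathbb E\int\big|\phi(x)\,Z\cdot v(x+Z)-\phi(x+Z)\,Z\cdot v(x)\big|\,dx\\&\le\frac{a^2}{4s}\,\mathbb E\Big[\|\phi\|_2\,\|Z^{\top}(\nabla v)Z\|_2+\|Z\cdot\nabla\phi\|_2\,\|Z\cdot v\|_2\Big]\\&\le Ca^2\Big[\|\phi\|_2\big(\|\operatorname{div}v\|_2+\|\nabla v\|_2\big)+\|\nabla\phi\|_2\|v\|_2\Big].\end{aligned}$$
The last step uses $\mathbb E(Z^\top HZ)^2\le4s^2\big((\operatorname{tr}H)^2+2|H|^2\big)$ for a matrix $H$. Now $\|\nabla\phi\|_2\le n_1+an_0$, and Lemma 8(ii) gives $\|\operatorname{div}v\|_2+\|\nabla v\|_2\le C(n_2+an_1)$. Hence $|\mathcal J(P_s)|\le C\Lambda$ for every $s>0$.

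*Approximating $M$ by heat kernels.* For $z>0$, the symbol of $M$ is
$$\hat M(z)=\frac1z-\frac1{e^z-1}=\int_0^\infty e^{-sz}\,\sigma(ds),\qquad\sigma=ds-\sum_{n\ge1}\delta_n.$$
Let $k=\lceil\lambda\rceil$, and let $\chi$ be the distribution function of a sum of $k$ independent uniform variables on $[0,1]$. Define $M_k=\int(1-\chi(s))P_s\,\sigma(ds)$. The signed measure in this integral has total variation at most $2k$, so $|\mathcal J(M_k)|\le Ck\Lambda$.

Poisson summation applied to $s\mapsto\chi(s)e^{-sz}$ gives
$$\hat M(z)-\hat M_k(z)=-\sum_{j\ne0}\frac{(1-e^{-z})^k}{(z+2\pi\mathrm ij)^{k+1}}.$$
It follows that
$$\sqrt z\,|\hat M(z)-\hat M_k(z)|\le\sum_{j\neq0}|2\pi j|^{-k-1/2}\le Ce^{-k}\le Ca.$$
Thus $(M-M_k)\operatorname{div}$ has norm at most $Ca$ on $L^2(dx)$, and $|\mathcal J(M-M_k)|\le Ca^3n_0n_1\le C\Lambda$. ∎

#### A.2.3 One Step

**Lemma 11.** *There is an absolute constant $C_1\ge1$ such that the norm defined by $N(f)^2=n_2^2+n_1^2+C_1a^4n_0^2$ satisfies*
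$$ca^2\|f\|\le N(f)\le C\|f\|\qquad\text{and}\qquad N(Kf)^2\le(1+C\lambda^2a^6)\,N(f)^2.$$
*If $b$ is $a^2$-Lipschitz, $\lambda$ can be replaced by $1$.*

*Proof.* The equivalence of norms follows from (6) and from $L\Phi=P-I-V\Phi$, where $\|V\Phi\|\le Ca$.

Put $y=Lu$ and $w=Kf-f$. By (5) and (6),
$$w=y+r'-VMVu,\qquad r'=r-VMy.$$
For $k\ge2$ we have $\nabla^kPf=\nabla^{k-2}P_{1/2}M'\nabla^2u$, so Lemma 8(i) gives $\|r\|\le Ca^2\|\nabla^2u\|$. Therefore
$$\|r'\|\le C(an_2+a^3n_1),\qquad\|w-y\|\le C(an_2+a^2n_1).\tag{7}$$
Let $u^+=\Phi Kf=u+\Phi w$, and define $n_0^+,n_1^+,n_2^+$ accordingly.

*The derivative terms.* We have
$$(n_1^+)^2=n_1^2-2\langle y,\Phi w\rangle-\langle\Phi w,L\Phi w\rangle,\qquad(n_2^+)^2=\|y+L\Phi w\|^2.$$
Replace $w$ by $y$ and $L\Phi$ by $P-I$. By (7), the error is at most $C(an_2^2+a^2n_1n_2+a^4n_1^2)$. After this replacement, the decrease of $n_1^2+n_2^2$ equals
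$$2\langle y,\Phi y\rangle-\langle\Phi y,(I-P)y\rangle+\|y\|^2-\|Py\|^2.$$
Without the weight, this quadratic form has symbol $(1+\hat P)(1+\hat\Phi-\hat P)\ge1$. By Lemma 9, it is at least $(1-Ca)n_2^2$ with the weight. Young's inequality now gives, for some absolute $C_1\ge1$,
$$(n_1^+)^2+(n_2^+)^2\le n_1^2+n_2^2-\tfrac12n_2^2+C_1a^4n_1^2.\tag{8}$$

*The term without derivatives.* We have
$$(n_0^+)^2-n_0^2=2\langle u,w\rangle+2\langle u,(\Phi-I)w\rangle+\|\Phi w\|^2.$$
By (7) and Lemma 10,
$$\langle u,w\rangle\le-n_1^2+Cn_0(an_2+a^3n_1)+C\lambda a^2(n_1^2+n_0n_2+an_0n_1).$$
Since $\Phi-I=(L+V)(\Phi-Q)$ and $L$ is symmetric,
$$|\langle u,(\Phi-I)w\rangle|\le C(n_2+an_0)\|w\|.$$
Also $\|\Phi w\|\le C\|w\|\le C(n_2+a^2n_1)$. We combine these bounds, using $\lambda a\le1$ and $C\lambda a^3n_0n_1\le\frac12n_1^2+C\lambda^2a^6n_0^2$, and obtain
$$(n_0^+)^2\le n_0^2-n_1^2+C\big(\lambda^2a^6n_0^2+an_0n_2+n_2^2\big).\tag{9}$$

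*Combination.* Add $\theta=C_1a^4$ times (9) to (8). The terms $\pm\theta n_1^2$ cancel. Moreover,
$$C\theta(an_0n_2+n_2^2)\le\tfrac12n_2^2+C\theta^2a^2n_0^2.$$
Hence $N(Kf)^2-N(f)^2\le C\lambda^2a^6\,\theta n_0^2\le C\lambda^2a^6N(f)^2$. ∎

#### A.2.4 Varying Step Sizes

Return to the variable $h$, with all norms taken in $L^2(\gamma_{\mathcal S})$ and $L=\Delta-\nabla\mu\cdot\nabla$. The norm of Lemma 11 becomes
$$N_\tau(f)^2=\tau^2\|Lu_\tau\|^2+\tau\|\nabla u_\tau\|^2+C_1\varepsilon^2\|u_\tau\|^2,\qquad u_\tau=\frac1\tau\int_0^\tau P_sf\,ds,$$
where $\varepsilon=\tau\alpha^2G^2$.

We have $\tau\partial_\tau u_\tau=P_\tau f-u_\tau$. In the rescaled variable, (6) shows that this function is $\dot u=(P_{1/2}M'-I)u$. Tameness gives
$$\|\dot u\|\le Cn_0,\qquad\|\nabla\dot u\|\le Cn_1,\qquad\|L\dot u\|\le C(n_2+n_1).$$
Thus $|\tau\partial_\tau N_\tau^2|\le CN_\tau^2$, and $N_\tau\le(\tau/\tau')^CN_{\tau'}$ for $\tau'\le\tau$ in the range of Lemma 11.

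Let $t_0$ be the first step small enough for Lemma 11. If $t_0\le T$, we alternate that lemma with the comparison of norms and get
$$\|K_{t_0}\cdots K_T\|\le\frac C{\varepsilon_{t_0}}\Big(\frac{\varepsilon_{t_0}}{\varepsilon_T}\Big)^{C}\exp\Big(C\sum_{t=t_0}^T\lambda_t^2\varepsilon_t^3\Big).$$
The prefactor is at most $e^{C\lambda_T}$, and $\lambda_t^2\varepsilon_t^3\le\varepsilon_t$ for these steps.

Each earlier step has $\varepsilon_t\ge c$. For such a step, Lemma 8(iii) gives $\ln\|K_t\|\le C\varepsilon_t\le C\min\{\varepsilon_t,\varepsilon_t^3\}$. This proves (4).

Finally, if $\nabla\nu$ is $\alpha G^2$-Lipschitz, then $b$ is $a^2$-Lipschitz at every step, which removes $\lambda_t^2$. ∎

### A.3 Proof of Theorem 7

Rescaling $\nu$ and $h$ reduces the claim to $\alpha=1$ and $G=3$, so that $\varepsilon=9\eta$.

**Construction.** Let $x$ be uniform on $\{1,\dots,100m\}$ and let $y$ be an independent uniform sign. A hypothesis $h=(u,w)\in\mathbb R\times\mathbb R^{100m}$ predicts $\operatorname{sign}(w[x])$, so its true risk is $1/2$. Set $\theta=20m/\sqrt{T\eta}$, which is at most $1$, and
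$$\ell'(h,(x,y))=\tfrac12\sin2u+y\sin u+\tfrac\eta{16}u-\theta\,y\,w[x].$$
The gradient and the Hessian of $\ell'$ have norm at most $3$. Under the prior, $u$ has density proportional to $e^{-|u|/T}$, and $w\sim\mathcal N(0,T\eta I)$ is independent of $u$.

**The coordinates $w$ fit the labels.** The input $x_i$ occurs elsewhere in $\mathcal S$ with probability at most $0.01$. If it does not, then given $\mathcal S$, the variable $y_iw_T[x_i]$ has mean $20\sqrt{T\eta}$ and variance at most $4T\eta$. By Chebyshev's inequality, it is non-positive with probability at most $0.01$. The expected training error is therefore at most $0.02$, and $\mathrm R^\ell_{\mathcal S}(h_T)\le1/4$ except with probability $0.08$.

**The coordinate $u$ moves uphill.** The mean label satisfies $|\bar y|\le1/2$ except with probability $4/m\le0.04$. Fix such a sample, and put
$$F(u)=\tfrac12\sin2u+\bar y\sin u,\qquad\Sigma(u)=(1-\bar y^2)\cos^2u.$$
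The stochastic gradient in $u$ has mean $F'+\eta/16$ and variance $\Sigma$. Let $\psi$ have bounded derivatives of all positive orders. Taylor's formula gives, uniformly in $u$,
$$\mathbb E[\psi(u_t)\mid u_{t-1}=u]-\psi(u)=\eta L\psi+\eta^2A\psi+O(\eta^3),$$
where
$$L\psi=\psi''-F'\psi',\qquad A\psi=-\tfrac1{16}\psi'+\tfrac12(F'^2+\Sigma)\psi''-F'\psi'''+\tfrac12\psi''''.$$
Choose $\psi'=e^F$. Then $L\psi=0$ and
$$e^{-F}A\psi=-\tfrac1{16}+\tfrac12\Sigma F'+\tfrac12F'F''+\tfrac12F'''.$$
The mean of this function over a period is $\frac{1-\bar y^2}8-\frac1{16}\ge\frac1{32}$. Since $|F|\le1$, the mean $\bar A$ of $A\psi$ with weight $e^{-F}$ is at least $1/(32e)$.

The equation $L\chi=\bar A-A\psi$ has a smooth periodic solution, because its right-hand side has weighted mean zero. The derivatives of $\chi$ are bounded uniformly in $\bar y$. Let $\Psi=\psi+\eta\chi$. For small $\eta$ we have $0<\Psi'\le3$. Each increment of $\Psi(u_t)$ has conditional mean $\eta^2\bar A+O(\eta^3)\ge\eta^2/100$ and conditional variance at most $C\eta$. Chebyshev's inequality, applied to the martingale part, yields
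$$u_T-u_0\ge T\eta^2/600,$$
except with probability $C/(T\eta^3)\le0.05$.

**The drop is negative.** Let $s=\frac\theta m\sum_iy_ie_{x_i}$, where the $e_x$ are the coordinate vectors. Then
$$\operatorname{drop}(h_0,h_T)\le-\frac\eta{16}(u_T-u_0)+Y,\qquad Y=3+\frac{|u_T-u_0|}T+|s|\,|w_T-w_0|+\frac{|w_T|^2}{2T\eta}.$$
Taking expectations over both the sample and the run, we have $\mathbb E|s|^2=400m/(T\eta)$ and
$$\mathbb E|w_T-w_0|^2\le(T\eta)^2\,\mathbb E|s|^2+T\eta^2\theta^2+200mT\eta\le CmT\eta.$$
Also $\mathbb E|w_0|^2=100mT\eta$ and $\mathbb E|u_T-u_0|\le CT$. Hence $\mathbb EY\le Cm$, and by Markov's inequality $Y\le Cm$ except with probability $0.05$.

The four exceptional events have total probability less than $1/4$. Outside them,
$$\operatorname{drop}(h_0,h_T)\le Cm-T\eta^3/9600\le-cT\varepsilon^3,$$
where the last inequality uses the assumed lower bound on $T$. ∎

## B COMPARISON WITH THE BOUNDS OF THE LITERATURE

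### B.1 About Bounds Based on Invariance

The closest work is that of Harel et al. (2025). For a Markov process started from the prior and having a Gibbs stationary law, they bound the divergence from the prior by $\alpha$ times the expected initial loss. For a single draw, they use the supremum of the loss. Corollary 4 replaces this supremum by the observed initial loss minus the observed final loss.

Maurer et al. (2026) sharpen the argument of Harel et al. and treat approximate samplers. Their bounds involve the divergence between the sampler's law and the Gibbs distribution, which they control through convergence guarantees. Theorem 5 needs neither invariance nor convergence.

### B.2 About Bounds for SGLD

Under (G), Pensia et al. (2018) bound the mutual information between the sample and the output by $\frac14\sum_t\varepsilon_t$. When $\nu$ is an empirical risk, Mou et al. (2018) bound the expected gap by $O(m^{-1}\sqrt{\sum_t\varepsilon_t})$, and Negrea et al. (2019) give data-dependent refinements. These bounds can be smaller than ours for short runs or large steps. For the schedules discussed after Corollary 6, their worst-case values grow polynomially in $T$, while ours grows logarithmically.

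Time-uniform bounds are known under quadratic regularization, or under smoothness and dissipativity (Mou et al., 2018; Farghly and Rebeschini, 2021; Futami and Fujisawa, 2023). Their constants depend on the strength of the confinement, which plays no role in Theorem 5.

### B.3 Related Works on Discretization

For an objective with $H$-Lipschitz gradient, the analysis of Vempala and Wibisono (2019) incurs a relative-entropy error of order $d\eta^2H^2$ per full-batch step. An error of order $\eta^3$ per step was obtained by Mou et al. (2022), and for SGLD by Li and Wang (2022). Both assume further smoothness and have dimension-dependent constants.

These results compare the chain with the diffusion or with its stationary law. We bound only the norm of the transition operator. That weaker requirement is enough for generalization by Theorem 3, and it can be met without smoothness and without dependence on the dimension.
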